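\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ve}{\mathrm{ve}}
\newcommand{\ee}{\mathrm{ee}}
\newcommand{\fe}{\mathrm{fe}}
\newcommand{\ch}{\mathrm{cr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Pat}{\mathcal{B}}

\title{Structural Jacobian Accumulation Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain rule expresses the Jacobian of a program by sums over paths in a directed acyclic graph $G=(V,E)$ labeled with elemental partial derivatives. We study the cost of evaluating these sums for algebraically independent labels. {\sc Edge Elimination} and {\sc Face Elimination} are shown to be NP-complete, which settles two open problems. Both, as well as {\sc Vertex Elimination}, are NP-hard to approximate within $|V|^{1/6-\varepsilon}$, already for chains of six sparse Jacobians. The three optima can differ by polynomial factors, and the best face elimination can cost $\Omega(|V|^{1/6})$ times as much as another evaluation of the chain rule. The minimum number of multiplications over all evaluations of the chain rule is NP-hard to approximate within any constant. Minimizing the number of operations remains NP-hard if subtraction and constants are allowed.
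\end{abstract}

\section{Introduction}

This paper concerns the complexity of accumulating Jacobians at minimal cost. Naumann \cite{N08} proved {\sc Optimal Jacobian Accumulation} (OJA) NP-complete by a reduction that relies on equalities among elemental partial derivatives. The vertex \cite{GR91}, edge and face elimination \cite{N04} techniques of algorithmic differentiation ignore such coincidences. They address the \emph{structural} problem, in which the partial derivatives are independent. That problem becomes tractable if the search is restricted to bracketings of a chain of Jacobians \cite{GN03}, also in the matrix-free setting \cite{N24}. The outlook of \cite{N24} names elimination techniques as the way to go beyond bracketings.

The closest related work is on {\sc Vertex Elimination}. Bentert et al.\ \cite{BCD25} proved it NP-complete, and Crane et al.\ \cite{C26} gave the first approximation lower bounds. The complexities of {\sc Edge Elimination} and {\sc Face Elimination} are posed as open in \cite[Open Problem 4.1]{A23} and \cite[Problem 1]{NSMT23}. Small examples separate the three techniques, by 12 against 11 and by 23 against 22 multiplications \cite{NSMT23}. Face elimination was introduced as the technique for reaching the minimal operations count \cite{N04}, and a note by Naumann and Utke, quoted in \cite{Z20}, announces that no use of chain rule arithmetic undercuts it. Zhou \cite{Z20} argued that dependencies between eliminations limit its efficiency. To our knowledge, no unbounded gap and no polynomial-factor hardness was known for any of these techniques, and no hardness at all for structural OJA beyond vertex elimination.

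The rest of this section fixes the definitions, and Section~\ref{sec:tools} provides the tools. Sections~\ref{sec:fe} and~\ref{sec:ve} prove that edge, face and vertex elimination are NP-hard to approximate within $|V|^{1/6-\varepsilon}$ (Theorems~\ref{thm:fe} and~\ref{thm:ve}). Section~\ref{sec:gaps} separates them from each other and from chain rule arithmetic by polynomial factors (Theorem~\ref{thm:gaps}). In particular, face elimination as defined in \cite{N04} does not solve OJA. Section~\ref{sec:cr} treats structural OJA itself. Bracketing is optimal for dense chains (Theorem~\ref{thm:dense}), while sparse chains admit no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:cr}). Section~\ref{sec:op} proves NP-hardness in the presence of cancellation (Theorem~\ref{thm:op}). Section~\ref{sec:concl} lists what remains open.

Let $G=(V,E)$ be the directed acyclic graph (DAG) of a function $F$. Its edge labels are independent commuting indeterminates. We identify an edge with its label and a path with the product of its edges. A path from a source to a sink is \emph{complete}. The entry of the Jacobian $F'$ for a source $s$ and a sink $t$ is the sum of all paths from $s$ to $t$ \cite{GW08}. We call $G$ a \emph{chain of length $q$} if it has layers $0,\ldots,q$ and every complete path visits them in this order. Then $F'=F'_q\cdots F'_1$, where the factors are sparse matrices with independent nonzero entries.

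\emph{Front elimination} of an edge $(x,y)$, with $y$ not a sink, adds the product of the labels of $(x,y)$ and $(y,z)$ to the label of $(x,z)$ for all successors $z$ of $y$, and deletes $(x,y)$. Missing edges are created. \emph{Back elimination} of $(y,z)$, with $y$ not a source, does the same for all predecessors $x$ of $y$, and deletes $(y,z)$. Interior vertices left without predecessors or without successors are removed. \emph{Vertex elimination} of $y$ front-eliminates all edges into $y$. A sequence of eliminations ends when no interior vertex is left.

\emph{Face elimination} \cite{N04} acts on the line DAG. This graph consists of the sources, the sinks, and one \emph{node} for each edge of $G$. Each source points to the nodes of its out-edges, and the nodes of the in-edges of a sink point to that sink. There is an arc, called a \emph{face}, from each node $(x,y)$ to each node $(y,z)$. Elimination of a face $(w_1,w_2)$ costs one multiplication. It deletes the face and creates a node with the product of the two labels, the predecessors of $w_1$, and the successors of $w_2$. Two steps are free. A node without predecessors or without successors is deleted. Two nodes with the same nonempty sets of predecessors and of successors are merged, and their labels are added. The sequence ends when no arc between nodes is left. Our lower bounds hold for any timing of the free steps, and our upper bounds perform them immediately, as in \cite{N04}.

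A \emph{chain rule program} is any straight-line program that computes the nonzero entries of $F'$ from the labels by additions and multiplications. Let $\ve(G)$, $\ee(G)$, $\fe(G)$ and $\ch(G)$ be the least numbers of multiplications needed by vertex, edge and face elimination and by chain rule programs. Each method is a special case of the next \cite{N04}, so
\begin{equation}\label{eq:order}
\ch(G)\le\fe(G)\le\ee(G)\le\ve(G)\le|V|^3 .
\end{equation}
Finally, $\op(G)$ is the least number of operations $+,-,\times$ in a straight-line program that computes $F'$ from the labels and real constants.

\section{\sc Structural Jacobian Chain Product}\label{sec:tools}

A \emph{bracketing} of a complete path removes its interior vertices one at a time. We record the removal of $y$ by the \emph{triple} $(x,y,z)$, where $x$ and $z$ are its neighbors at that moment. The last triple $(s,h,t)$ is the \emph{top triple}, and $h$ is the \emph{hub}.

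The \emph{sweep} with hub $h$ applies tangent mode from $s$ to $h$ and adjoint mode from $t$ back to $h$. Besides the top triple, it consists of $(s,x,y)$ for the interior edges $(x,y)$ before $h$ and of $(x,y,t)$ for those after $h$. It removes the vertices before $h$ in path order, those after $h$ in reverse order, and $h$ last. Descending from the top triple shows:
\begin{equation}\label{eq:sweep}
\parbox{.82\linewidth}{A bracketing is a sweep unless it contains a triple $(s,x,y)$ or $(x,y,t)$ with nonadjacent interior vertices $x,y$.}
\end{equation}

A face elimination sequence brackets all complete paths at once, and it must do so consistently.

\begin{lemma}\label{lem:cons}
Fix a face elimination sequence. One can assign a triple of vertices on a common path to each elimination, and a set of \emph{alive} vertices to each complete path $P$ at each time, such that the following hold.
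\begin{itemize}
\item[(a)] Initially all vertices of $P$ are alive, and finally only its ends are. An elimination with triple $(x,y,z)$ either leaves $P$ unchanged or kills $y$ on $P$. In the latter case $x$ and $z$ are the alive neighbors of $y$.
\item[(b)] If two complete paths share a subpath whose ends are alive on both, then the same vertices of that subpath are alive on both.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, the label of each node $w$ is a sum over a set $\Pi(w)$ of paths with common ends, and arcs join matching ends. A \emph{reading} of a path $Q$ of $G$ is a path $w_1,\ldots,w_k$ of nodes together with a decomposition $Q=Q_1\cdots Q_k$, where $Q_i\in\Pi(w_i)$. We maintain that every path has at most one reading, and that every complete path has a reading attached to its source and its sink. This holds initially.

Let the elimination of $(w_1,w_2)$ create $w$. Replacing consecutive nodes $w_1,w_2$ by $w$ is a bijection from the old to the new readings of each path. Two nodes that are merged have equal ends, and their sets $\Pi$ are disjoint by uniqueness of readings. As they have equal neighbors, merging induces a bijection as well. Deletion of a node only destroys readings that are not attached to both a source and a sink.

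The alive vertices of $P$ are the ends of the pieces in its reading. The triple of $(w_1,w_2)$ consists of the ends of $w_1$ and $w_2$. This gives (a). In (b), both readings restrict to readings of the shared subpath, which has only one.
\end{proof}

All our instances are obtained by blowing up a small DAG. A \emph{pattern} is a DAG $\Pat$ with a finite set $L(v)$ of \emph{indices} at each vertex, such that on every path the vertices containing a given index are consecutive. Index $i$ takes $D_i\ge2$ values. The \emph{lift} $G$ of $\Pat$ has a vertex $(v,\varphi)$ for each vertex $v$ and each assignment $\varphi$ of values to $L(v)$. It has an edge from $(v,\varphi)$ to $(v',\varphi')$ if $(v,v')$ is an edge of $\Pat$ and the assignments agree on common indices. All edges of $G$ have independent labels.

The assignments along a path of $G$ are mutually compatible. For a set $T$ of vertices on a path of $\Pat$, put
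\[
L(T)=\bigcup_{v\in T}L(v),\qquad \wt(T)=\prod_{i\in L(T)}D_i .
\]
There are exactly $\wt(T)$ ways to lift $T$ to a set of vertices on a path of $G$. Each of these sets is given the \emph{weight} $\wt(T)$. An assignment of values to all indices selects a \emph{copy} of $\Pat$ in $G$.

\paragraph{Example.} If $\Pat$ is a single path with one private index per vertex, then $G$ is a dense chain. The weight of a triple is the usual cost of the corresponding matrix product. An index shared by adjacent vertices makes their elemental Jacobian block diagonal.

\begin{lemma}\label{lem:lift}
Let $G$ be the lift of $\Pat$.
\begin{itemize}
\item[(a)] Take a vertex or edge elimination sequence for $\Pat$, or a chain rule program in which every multiplication concatenates a sum of $x$--$y$ paths with a sum of $y$--$z$ paths. Then $G$ has one of the same kind whose cost is at most the total weight of the triples $(x,y,z)$ multiplied in $\Pat$.
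\item[(b)] Let each of $K$ multiplications be associated with a set of vertices on a path of $G$. There is a copy of $\Pat$ such that the multiplications whose sets lie in the copy have total weight at most $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace each elimination by the elimination of all vertices or edges above it. Every current edge in the lift then lies above a current edge in the pattern and joins the ends of a path of $G$. So a multiplication with triple $T$ is replaced by at most $\wt(T)$ multiplications. In a program, replace each sum of $x$--$z$ paths by the sums of their lifts, one for each compatible pair of ends. A multiplication with triple $T$ becomes $\wt(T)$ multiplications and at most as many additions.

(b) A set of weight $\omega$ lies in a uniformly random copy with probability $1/\omega$. The expected total weight is therefore $K$.
\end{proof}

Part (b) is in the tradition of counting arguments for monotone circuits \cite{JS82,KPR22}.

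\section{\sc Edge Elimination and Face Elimination}\label{sec:fe}

Given $G$ and an integer $K$, the {\sc Edge Elimination} problem asks whether $\ee(G)\le K$, and the {\sc Face Elimination} problem asks whether $\fe(G)\le K$.

We reduce from an ordering problem. Its input is a set of \emph{points} and $N$ \emph{constraints} $(p,r,q)$, each consisting of three distinct points. Every point occurs in some constraint. A linear order is \emph{feasible} if $p<r<q$ holds for no constraint. The NP-complete {\sc Betweenness} problem \cite{O79} asks for an order in which, for each given triple $(x,y,z)$, the point $y$ lies between $x$ and $z$. Each such triple amounts to four constraints, so deciding feasibility is NP-hard.

All indices take $D$ values. There are six global indices $\lambda,\alpha,\beta,\gamma,\delta,\eta$, and three indices $x,x',x''$ for each point $x$. Each $*$ stands for an index that occurs nowhere else. A point $x$ contributes three vertices to the pattern:
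\[
L(d_x)=\{\gamma,\delta,\eta,x,x',x''\},\quad
L(e_x)=\{\eta,x,x'',*,*\},\quad
L(t_x)=\{x,*,*,*\}.
\]
A constraint $(p,r,q)$ contributes five vertices $s,a,b,c_p,c_r$ of its own:
\begin{align*}
L(s)&=\{\lambda,*,*,*\}, & L(a)&=\{\lambda,\alpha,\beta,*,*\},\\
L(b)&=\{\lambda,\alpha,\beta,\gamma,q,r'\}, & L(c_x)&=\{\beta,\gamma,\delta,q,x',x''\}\quad(x=p,r).
\end{align*}
It also contributes the edges of the three paths
\[
A=s\,a\,b\,c_p\,d_p\,e_p\,t_p,\qquad
B=s\,a\,b\,c_r\,d_q\,e_q\,t_q,\qquad
C=s\,a\,b\,c_r\,d_r\,e_r\,t_r .
\]
There are no other complete paths, and every index occurs consecutively on each of them. The lift is a chain of length six with $|V|\le14ND^6$. We omit subscripts when the path is clear. A triple is \emph{light} if it has at most 12 indices and \emph{heavy} otherwise. A bracketing is light if all its triples are.

\begin{lemma}\label{lem:gadget}
The light bracketings are exactly the sweep of $A$ with hub $e$, the sweeps of $B$ with hub $a$ or $b$, and the sweeps of $C$ with hub $a$ or $e$.
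\end{lemma}

\begin{proof}
The pairs of interior vertices have the following numbers of indices.
\begin{center}
\begin{tabular}{|c|cccc|cccccc|}
\hline
&$ab$&$bc$&$cd$&$de$&$ac$&$ad$&$ae$&$bd$&$be$&$ce$\\
\hline
$A$&8&9&8&8&10&11&10&11&11&10\\
$B$&8&8&9&8&10&11&10&10&10&10\\
$C$&8&8&8&8&10&11&10&10&11&10\\
\hline
\end{tabular}
\end{center}
Adding $s$ contributes three more indices if the pair contains $a$ or $b$, and four otherwise. Adding $t$ contributes three if the pair contains $d$ or $e$, or on $B$ also $b$ or $c$, and four otherwise. So nonadjacent pairs yield heavy triples, and by (\ref{eq:sweep}) a light bracketing is a sweep. Adjacent pairs yield just two heavy triples, namely $(b,c,t)$ on $A$ and $(s,c,d)$ on $B$. The top triple is light exactly for the hubs $a$ and $e$, and on $B$ also for $b$. The two heavy triples exclude hub $a$ on $A$ and hub $e$ on $B$.
\end{proof}

\begin{theorem}\label{thm:fe}
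For every $\varepsilon>0$ it is NP-hard to distinguish, given $K$ and a chain $G$ of length six, between $\ee(G)\le K$ and $\fe(G)>|V|^{1/6-\varepsilon}K$. Both {\sc Edge Elimination} and {\sc Face Elimination} are NP-complete.
\end{theorem}

\begin{proof}
We show that $\ee(G)\le15ND^{12}$ if a feasible order exists, and that $\fe(G)\ge D^{13}$ otherwise. The choice $D=(15N)^{\lceil1/\varepsilon\rceil}$ then gives the gap. Membership in NP follows from (\ref{eq:order}), as a sequence of polynomial length can be simulated on the unlabeled graph.

\paragraph{Case 1: a feasible order exists.}
Call every path $A$ \emph{forward}, and call $C$ forward if $p<r$. Feasibility gives $q<r$ for forward $C$. Process the points $x$ in increasing order, performing two steps in the pattern.
\begin{enumerate}
\item For each forward path ending in $t_x$, back-eliminate $(a,b)$ if it is still present, then $(b,c_x)$, then $(c_x,d_x)$. Then front-eliminate $(s,d_x)$.
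\item Back-eliminate edges into $t_x$ until all of them start at sources.
\end{enumerate}
The triples of step 1 belong to the sweep of a forward path with hub $e$, so they are light. Those of step 2 have the form $(y,z,t_x)$, where $(y,z)$ is an edge that remains, after step 1, of a path ending in $t_x$. There are three possibilities.
\begin{itemize}
\item On a forward path the only such edge is $(s,e_x)$.
\item A path $C$ that is not forward has $r<p$, so all its edges are original.
\item On a path $B$, the edge $(b,c_r)$ is still present, since it is eliminated only at the point $r$ of a forward $C$, and then $q<r$. So all edges are original, except that $(s,b)$ may have replaced $(s,a)$ and $(a,b)$.
\end{itemize}
By Lemma~\ref{lem:gadget} all these triples are light. Each multiplication kills one of the five interior vertices on at least one of the $3N$ paths. Lemma~\ref{lem:lift}(a) gives $\ee(G)\le15ND^{12}$.

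\paragraph{Case 2: no feasible order exists.}
Suppose that a face elimination sequence costs less than $D^{13}$. By Lemma~\ref{lem:lift}(b), some copy of the pattern contains no heavy triple of the sequence. All paths of this copy are bracketed as in Lemma~\ref{lem:gadget}. Let $\tau_P(v)$ be the time at which $v$ dies on the path $P$ of the copy.

Let $\theta_x$ be the first time at which $e_x$ is dead and $d_x$ is alive on some path of the copy, or $\infty$ if there is none. By Lemma~\ref{lem:cons}(b) for the subpath $d_xe_xt_x$, at time $\theta_x$ the vertex $e_x$ is dead on every path of the copy on which $d_x$ is alive. Hence, for $P$ ending in $t_x$,
\[
\tau_P(e)=\theta_x\ \text{ if $e$ dies before $d$},\qquad
\tau_P(d)\le\theta_x\ \text{ otherwise.}
\]
Order the points by $\theta$, breaking ties arbitrarily. This order is infeasible, so some constraint has $\theta_p\le\theta_r\le\theta_q$. If its path $C$ has hub $a$, then
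\[
\tau_A(a)<\tau_A(d)\le\theta_p\le\theta_r=\tau_C(e)<\tau_C(b)<\tau_C(a).
\]
At time $\tau_A(a)$, the vertex $b$ is alive on both $A$ and $C$, while $a$ is alive on $C$ only. This contradicts Lemma~\ref{lem:cons}(b) for $s\,a\,b$. If $C$ has hub $e$, then
\[
\tau_C(b)<\tau_C(d)\le\theta_r\le\theta_q=\tau_B(e)<\tau_B(c)<\tau_B(b).
\]
At time $\tau_C(b)$, the vertex $c_r$ is alive on both $B$ and $C$, while $b$ is alive on $B$ only. This contradicts Lemma~\ref{lem:cons}(b) for $s\,a\,b\,c_r$.
\end{proof}

The same gap holds for the matrix-free {\sc Generalized Face Elimination} problem of \cite{NSMT23}. Give all scalar tangents and adjoints unit cost. Preaccumulation of all edges adds only $|E|=O(ND^9)$ in Case 1, and Case 2 is unchanged.

\section{\sc Vertex Elimination}\label{sec:ve}

The {\sc Vertex Elimination} problem asks whether $\ve(G)\le K$. The same paths yield its inapproximability when they are glued together differently.

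\begin{theorem}\label{thm:ve}
For every $\varepsilon>0$ it is NP-hard to approximate $\ve(G)$ within $|V|^{1/6-\varepsilon}$ on chains of length six.
\end{theorem}

\begin{proof}
A point $x$ now contributes only $e_x$ and $t_x$. A gadget on four distinct points $p,q,r,\tilde r$ consists of paths $A,B,C$ with the index sets above, and of a fourth path $\tilde C$ ending in $e_{\tilde r}\,t_{\tilde r}$. The index sets of $\tilde C$ arise from those of $C$ by renaming $r$ and $r''$, but not $r'$, to $\tilde r$ and $\tilde r''$. All four paths share $s$ and $a$. The paths $B,C,\tilde C$ share $b$, while $A$ has its own duplicate of $b$. Every path has its own vertices $c$ and $d$. Lemma~\ref{lem:gadget} applies, with $\tilde C$ behaving like $C$.

We reduce from {\sc 3-Sat} \cite{GJ79}. There is a point for each literal, and there are three points $z_i$, $i\in\mathbb Z_3$, for each clause $\ell_0\vee\ell_1\vee\ell_2$. For each clause and each $i$ we add a gadget with
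\[
(p,q,r,\tilde r)=(\ell_i,\ z_i,\ \neg\ell_i,\ z_{i+1}).
\]
With $N$ gadgets, the lift has $O(ND^6)$ vertices.

Suppose that $\ve(G)<D^{13}$. Some copy then has only light bracketings. Let $\prec$ be the elimination order of its vertices. In every gadget, $A$ gives $a\prec e_p$ and $B$ gives $e_q\prec b$. If $b\prec a$, then $C$ has hub $a$, so $e_r\prec a\prec e_p$. If $a\prec b$, then $\tilde C$ has hub $e$, so $e_q\prec b\prec e_{\tilde r}$. Call a literal $\ell$ true if $e_{\neg\ell}\prec e_\ell$. A clause without a true literal would give $e_{z_0}\prec e_{z_1}\prec e_{z_2}\prec e_{z_0}$. So the formula is satisfiable.

Conversely, take a satisfying assignment. Order the vertices $e_x$ with all clause points first, and with each false literal before its negation. Arrange that $e_{z_i}\prec e_{z_{i+1}}$ whenever $\ell_i$ is false, which is possible because each clause has a true literal. Insert $a$ and $b$ of each gadget as follows.
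\begin{itemize}
\item If $p$ is true, then $e_q,e_r,e_{\tilde r}$ precede $e_p$. Insert $b\prec a$ directly before $e_p$.
\item If $p$ is false, then $e_q$ precedes $e_p,e_r,e_{\tilde r}$. Insert $a$ directly before and $b$ directly after $e_q$.
\end{itemize}
Insert the private vertices of each path monotonically between the two shared vertices that enclose them. Every path is now bracketed by a sweep. The hubs of $A,B,C,\tilde C$ are $e,a,a,a$ in the first case and $e,b,e,e$ in the second. All these sweeps are light, so $\ve(G)\le20ND^{12}$. Taking for $D$ a sufficiently large power of $N$ completes the proof.
\end{proof}

\section{Gaps between Elimination Techniques}\label{sec:gaps}

\begin{theorem}\label{thm:gaps}
For each of the following properties there is an infinite family of chains that has it.
\begin{itemize}
\item[(a)] $\ve(G)/\ee(G)=\Omega(|V|^{1/6})$.
\item[(b)] $\ee(G)/\fe(G)=\Omega(|V|^{1/4})$.
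\item[(c)] $\fe(G)/\ch(G)=\Omega(|V|^{1/6})$, even if the chain rule program also pays for its additions.
\end{itemize}
\end{theorem}

\begin{proof}
In each part the pattern is fixed and $D$ grows.

\paragraph{Part (a).} Use the pattern of Section~\ref{sec:fe} with the constraints $(1,3,2)$ and $(2,1,3)$. The order $1<2<3$ is feasible, so $\ee(G)\le30D^{12}$. Both a path $A$ and a path $B$ end in $t_2$. A light bracketing removes $d_2$ before $e_2$ on the former and $e_2$ before $d_2$ on the latter. No vertex order does both, so $\ve(G)\ge D^{13}$ by Lemma~\ref{lem:lift}(b).

\paragraph{Part (b).} The pattern consists of the paths $s_{ik}\,u_i\,v_j\,t_{jl}$ for $i,j,k,l\in\{1,2\}$, with
\begin{align*}
L(s_{i1})&=\{\alpha_i,*,*,*\}, & L(s_{i2})&=\{\beta_i,\beta_i',*,*\}, & L(u_i)&=\{\alpha_i,\beta_i,\beta_i',\gamma_{3-i}\},\\
L(t_{j1})&=\{\gamma_j,*,*,*\}, & L(t_{j2})&=\{\delta_j,\delta_j',*,*\}, & L(v_j)&=\{\gamma_j,\delta_j,\delta_j',\alpha_j\}.
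\end{align*}
Thus $|V|=12D^4$. Here a triple is light if it has at most 10 indices. All triples $(s,u,v)$ and $(u,v,t)$ are light. The top triple $(s,u,t)$ is heavy exactly if $k=1$ and ($i=j$ or $l=2$). The top triple $(s,v,t)$ is heavy exactly if $l=1$ and ($i\ne j$ or $k=2$).

Suppose that $\ee(G)<D^{11}$, and take a copy with only light bracketings. The first edge elimination that kills a vertex on one of its paths eliminates an edge of the copy. It kills the same vertex on all paths of the copy through this edge. If that vertex is $u$, the edge has the form $(s,u)$ or $(u,v)$. Each such edge lies on a path on which $(s,v,t)$ is heavy. If the vertex is $v$, the edge has the form $(u,v)$ or $(v,t)$. Each such edge lies on a path on which $(s,u,t)$ is heavy. Both cases are contradictory, so $\ee(G)\ge D^{11}$.

Now eliminate faces in three phases:
\begin{enumerate}
\item those above $(s_{i1},u_i,v_i)$, and those above $(u_i,v_j,t_{j1})$ with $i\ne j$;
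\item those above $(u_i,v_i,t_{il})$, and those above $(s_{ik},u_i,v_j)$ with $i\ne j$;
\item all remaining faces.
\end{enumerate}
The first two phases create no node that ends in layer 1 or starts in layer 2. Hence new nodes with equal ends have equal neighbors and are merged. The nodes above the edges $(u_i,v_j)$ are deleted in phase 2. So every triple of $G$ is used at most once. The hub is $v$ if $i=j$ and $k=1$, or if $i\ne j$ and $l=2$. Otherwise it is $u$. All triples used are light, and $\fe(G)=O(D^{10})$.

\paragraph{Part (c).} Use the pattern of Section~\ref{sec:fe} with all six constraints on three points. No order is feasible, so $\fe(G)\ge D^{13}$. A chain rule program can evaluate each of the 18 paths separately by a light sweep. Its lift has at most $90D^{12}$ multiplications and at most as many additions.
\end{proof}

\section{\sc Structural Optimal Jacobian Accumulation}\label{sec:cr}

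The {\sc Structural Optimal Jacobian Accumulation} problem asks whether $\ch(G)\le K$. Lemma~\ref{lem:cons} is no longer available. Moreover, a program may use commutativity to multiply edges that are not adjacent.

Fix a chain rule program in which every instruction contributes to an entry of $F'$. A \emph{derivation} of a value recursively selects one operand of each addition and both operands of each multiplication. It yields a monomial, and the value is the sum over all its derivations. As all coefficients in $F'$ are $1$, every complete path has exactly one derivation. If an instruction occurs in it, we may \emph{exchange} the part below this instruction for any other derivation of the instruction. The result is the derivation of a complete path with the same ends.

The \emph{boundary} of a monomial is the formal sum of $y-x$ over its edges $(x,y)$. By exchange, all monomials of a value have the same boundary. The \emph{support} of a multiplication is the set of vertices that occur in the boundary of one of its operands. In the derivation of a path $P$, the operands yield disjoint nonempty sets of edges of $P$. The support consists of the ends of their maximal subpaths. So it lies on $P$ and has at least three elements, and it has exactly three only if two adjacent subpaths are concatenated. If all supports in the derivation are triples, they form a bracketing of $P$. We apply Lemma~\ref{lem:lift}(b) to supports.

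For dense chains, the classical dynamic program \cite{G73} cannot be improved. Jerrum and Snir \cite{JS82} proved this for square factors.

\begin{theorem}\label{thm:dense}
If all factors of a chain are dense and all layers have at least two vertices, then $\ch(G)$ equals the cost of an optimal bracketing of the matrix product.
\end{theorem}

\begin{proof}
View $G$ as the lift of a path. By Lemma~\ref{lem:lift}(b), some complete path has a derivation of total weight at most $\ch(G)$. Go through its multiplications from the leaves to the root, and remove the vertices at which the two operands meet. This defines a bracketing. A support $T$ accounts for at most $|T|-2\le2^{|T|-3}$ triples. They lie in $T$, so each has weight at most $\wt(T)/2^{|T|-3}$. Hence the bracketing costs at most $\ch(G)$.
\end{proof}

For sparse chains we reduce from graph coloring. We need hard graphs whose adjacency is decided by a few equality tests. The next construction follows the ideas of \cite{FGLSS,FK98}. We write $[\cdot]$ for the indicator of a condition.

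\begin{lemma}\label{lem:col}
There is a constant $c<1$ with the following property. From a {\sc 3-Sat} formula $\Phi$ and $r\ge1$ one can construct, in time $|\Phi|^{O(r)}$, a graph $H$ and functions $\phi_1,\ldots,\phi_4$ on its vertices such that
\[
\nu(i,k)=\sum_{a=1}^4(-1)^{a+1}[\phi_a(i)=\phi_a(k)]
\]
is positive if $i$ and $k$ are adjacent, and zero otherwise. If $\Phi$ is satisfiable, then $\chi(H)\le6^r$. Otherwise $\chi(H)\ge6^rc^{-r}$.
\end{lemma}

\begin{proof}
By Petrank \cite{P94}, $\Phi$ can be transformed in polynomial time into a graph $\Gamma$ that is 3-colorable if $\Phi$ is satisfiable, while otherwise every assignment of three colors leaves a constant fraction of the edges monochromatic. Consider the following game. One player receives a random edge and colors its ends with two distinct colors. The other receives a random end of this edge and colors it. They win if they agree. For unsatisfiable $\Phi$ the winning probability is bounded away from $1$. By Raz's parallel repetition theorem \cite{R98}, the probability of winning $r$ independent rounds played in parallel is then at most $c^r$, for an absolute constant $c<1$.

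A vertex of $H$ is one of the $Q$ question pairs of the repeated game together with one of the $6^r$ answers of the first player. Let $\phi_1$ be its tuple of edges, and $\phi_2$ this tuple with its colors. Let $\phi_3$ be its tuple of chosen ends, and $\phi_4$ this tuple with its colors. Then $\nu\ge0$, and we define adjacency by $\nu>0$.

A proper 3-coloring of $\Gamma$, with the colors permuted separately in each round, selects an independent set. The $6^r$ sets obtained in this way cover $H$. Conversely, an independent set contains at most one vertex for each question pair, and it defines strategies that win on all these pairs. For unsatisfiable $\Phi$ it therefore has at most $c^rQ$ of the $6^rQ$ vertices.
\end{proof}

Let $N$ be the least power of two with $N\ge|V(H)|$, and let $M=N^3$. The pattern consists of the paths
\[
P(g,i,j,k)=s_g\,u_i\,v_i\,x_{ij}\,y_j\,z_j\,t_k,\qquad g,j\in\{1,\ldots,M\},\quad i,k\in V(H).
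\]
For a number $W$, we now call a set of vertices \emph{light} if its weight is at most $W/N^{20}$, and \emph{heavy} if it is at least $WN^{20}$.

\begin{lemma}\label{lem:weights}
In time $N^{O(1)}$ one can choose $W$ and $O(\log N)$ binary indices per vertex such that the following hold on every path $P(g,i,j,k)$.
\begin{itemize}
\item[(a)] All sets of four or more vertices and all triples described in (\ref{eq:sweep}) are heavy.
\item[(b)] The triple $(s,y,z)$ has weight $W$, and $(u,v,t)$ has weight $NW$. All other triples formed by an interior edge and $s$ or $t$ are light.
\item[(c)] The top triple is light for hub $u$ if $i\ne k$, for hub $z$ if $j=g$, and for hub $x$ if $[j=g]+[i=k]+2\nu(i,k)\le1$. In all other cases it is heavy.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell$ be a large constant multiple of $\log_2N$. By Hoeffding's inequality, greedy search finds $M$ words in $\{0,1\}^{4\ell}$ of which any two agree in $2\ell\pm\ell/100$ positions. We use them to encode values.

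A \emph{test} with sign $+$ or $-$ compares a value known to the vertices of one layer with a value known to a terminal, that is, to the source or to the sink. It uses $8\ell$ new indices, one for each pair of a position and a bit. Each terminal on that side receives the $4\ell$ pairs that spell the word of its value. Each vertex of the tested layer receives the pairs that spell its word if the sign is $-$, and the complement of its word if the sign is $+$. All vertices in the layers between them receive all $8\ell$ indices. If the two values differ, the tested vertex and the terminal share $2\ell\pm\ell/100$ of these indices. If the values are equal, they share $4\ell$ for sign $-$ and none for sign $+$.

We use twelve tests. Layer 1 tests $i=k$ with sign $+$. Layer 5 tests $j=g$ with sign $-$. Layer 3 tests $j=g$ and $i=k$ with sign $+$, and it tests each equality $\phi_a(i)=\phi_a(k)$ twice with sign $(-1)^{a+1}$. No tested layer is adjacent to its terminal. So the sizes of the index sets and the overlaps of adjacent vertices depend on the layers only, and they are at most $96\ell$.

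Next, add indices common to all vertices of layers $b$ and $b+1$ until their overlap is $o_b$. Then add indices confined to layer $b$ until its sets have size $n_b$. As indices occur consecutively, every triple on a path satisfies
\begin{equation}\label{eq:size}
\log_2\wt(p,p',p'')=|L(p)|+|L(p')|+|L(p'')|-|L(p)\cap L(p')|-|L(p')\cap L(p'')| .
\end{equation}
Put $o_0=o_5=100\ell$. For $1\le b\le5$, let $\sigma_b$ be the sum of the overlaps of a vertex in layer $b$ with $s$ and with $t$, where each test of layer $b$ is counted as $2\ell$. With parameters $\Lambda$ and $n$, put
\[
n_0=n_6=n,\qquad n_b=n+\Lambda+\sigma_b+c_b\ell,\qquad \log_2W=3n+\Lambda,
\]
where $(c_1,\ldots,c_5)=(-1,1,-3,1,1)$. Up to an error of $\ell/10$, the value of $\log_2(\wt/W)$ on the top triples with hubs $u,v,x,y,z$ is $\ell$ times
\[
-1+2[i=k],\quad 1,\quad -3+2[j=g]+2[i=k]+4\nu(i,k),\quad 1,\quad 1-2[j=g].
\]
This proves (c).

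We have $|L(s)\cap L(y)|=|L(v)\cap L(t)|=4\ell$. By (\ref{eq:size}) we can therefore choose $o_4$ and $o_1$ to obtain the two exact weights in (b). The weights of $(y,z,t)$ and $(s,u,v)$ are smaller than these by the factor $2^{96\ell}$. For $b=2,3$, define $o_b$ by $n+n_b+n_{b+1}-o_b=\log_2W-\ell$. This proves (b).

Now $o_1,\ldots,o_4$ equal $\Lambda+O(\ell)$, with constants independent of $\Lambda$ and $n$. The triples in (\ref{eq:sweep}) have at least $3n+2\Lambda-O(\ell)$ indices. Four vertices have at least $4n-3\Lambda-O(\ell)$ indices. Choose $\Lambda$ as a large constant multiple of $\ell$, and then $n$ as a large constant multiple of $\Lambda$. This proves (a) and makes all numbers of added indices nonnegative.
\end{proof}

\begin{theorem}\label{thm:cr}
On chains of length six, $\ch(G)$ is NP-hard to approximate within any constant factor. For every $\varepsilon\in(0,1)$, it has no polynomial-time approximation within $2^{\log^{1-\varepsilon}|V|}$ unless every problem in NP can be solved in quasi-polynomial time.
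\end{theorem}

\begin{proof}
Let $G$ be the lift of the pattern above, and let $\chi=\chi(H)$. We claim that
\begin{equation}\label{eq:chi}
\tfrac12\chi MW\le\ch(G)\le(\chi+2)MW .
\end{equation}
The size of $G$ is $|\Phi|^{O(r)}$, and by Lemma~\ref{lem:col} the claim gives a gap of at least $c^{-r}/3$. Constant $r$ proves the first statement, and $r=\lceil\log^{1/\varepsilon}|\Phi|\rceil$ proves the second.

\paragraph{Upper bound.} Fix a proper coloring of $H$ with $\chi$ colors. Compute the following values in the pattern.
\begin{itemize}
\item For each $g$ and each color, use tangent mode to obtain the sum of the paths from $s_g$ to $y_g$ through vertices $u_i$ of this color. Multiply it by $(y_g,z_g)$.
\item For all $i,k$, use adjoint mode to obtain the sum of the paths from $v_i$ to $t_k$. Multiply it by $(u_i,v_i)$.
\item Obtain all paths from a source to a vertex $x_{ij}$ in tangent mode, and all paths from $x_{ij}$ to a sink in adjoint mode.
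\end{itemize}
Assemble the entry for $s_g$ and $t_k$ from these values. Use hub $u_i$ for the paths on which $i$ and $k$ have different colors. On the other paths $\nu(i,k)=0$. For them, use hub $z_g$ if $j=g$, and hub $x_{ij}$ if $j\ne g$. Every path is counted once, and all top triples are light. There are at most $\chi M$ multiplications of weight $W$, at most $N^2$ of weight $NW$, and fewer than $N^{20}$ light ones. Lemma~\ref{lem:lift}(a) gives the bound.

\paragraph{Lower bound.} Suppose that a program has fewer than $\chi MW/2$ multiplications. Take a copy as in Lemma~\ref{lem:lift}(b), and consider only its vertices and paths. As $\chi M\le N^4$, no heavy support lies in it. So the derivation of each of its paths is a sweep with a light top triple.

By Lemma~\ref{lem:weights}(c), the path $P(g,k,g,k)$ has hub $z_g$. Its derivation contains a multiplication $f_g(k)$ with support $\{s_g,y_g,z_g\}$. Call $g$ \emph{proper} if $f_g$ is a proper coloring of $H$. A proper $g$ accounts for weight at least $\chi W$, and the supports differ for different $g$. So fewer than $M/2$ values of $g$ are proper.

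For every other $g$ choose adjacent $i,k$ with $f_g(i)=f_g(k)$, and \emph{charge} $g$ to $(i,k)$. By exchange, $f_g(k)$ occurs in the derivation of $P(g,i,g,k)$, which therefore has hub $z_g$. For $j\ne g$, the only possible hub of $P(g,i,j,k)$ is $u_i$. So its derivation contains exactly one multiplication $R_j$ with support $\{u_i,v_i,t_k\}$.

For a multiplication $R$ with this support, let $J(R)$ be the set of all $j$ such that $u_iv_ix_{ij}y_jz_jt_k$ is a monomial of its result. This set does not depend on $g$. We have $j\in J(R_j)$. If $j'\in J(R_j)$, then by exchange $R_j$ occurs in the derivation of $P(g,i,j',k)$. This forces $j'\ne g$ and $R_{j'}=R_j$. Hence the distinct sets $J(R_j)$ partition $\{1,\ldots,M\}\setminus\{g\}$.

Let $\mathbf e_g$ be the $g$th unit vector in $\mathbb R^M$. We have shown that $\mathbf 1-\mathbf e_g$ lies in the span of the indicator vectors of the sets $J(R)$. The $M$ vectors $\mathbf 1-\mathbf e_g$ are linearly independent. So the number of $g$ charged to $(i,k)$ is at most the number of multiplications with support $\{u_i,v_i,t_k\}$. More than $M/2$ values of $g$ are charged, and each of these multiplications has weight $NW\ge\chi W$. Their total weight exceeds $\chi MW/2$, a contradiction.
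\end{proof}

\section{\sc Jacobian Accumulation with Cancellation}\label{sec:op}

The {\sc Jacobian Accumulation with Cancellation} problem asks whether $\op(G)\le K$. It admits methods such as fast matrix multiplication. The reduction below resembles those for hub labeling \cite{B15}.

\begin{theorem}\label{thm:op}
On DAGs with at most one path between any two vertices, it is NP-hard to distinguish between $\ve(G)\le K$ and $\op(G)>K$.
\end{theorem}

On such DAGs all entries are monomials, so chain rule programs make no use of additions, and $\op(G)\le\ch(G)\le\ve(G)$. Hence computing $\op(G)$ is NP-hard. So is minimizing the cost over any class of chain rule programs that contains vertex elimination.

\begin{proof}
We reduce from {\sc Vertex Cover} \cite{GJ79}. Let $\Gamma$ have $n$ vertices and $m$ arbitrarily oriented edges, and let a cover of size at most $\rho$ be sought. For each vertex $x$ of $\Gamma$ the pattern contains
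\[
s_x\xrightarrow{a}g_x\xrightarrow{b}u_x\xrightarrow{e}v_x\xrightarrow{f}w_x\xrightarrow{c}h_x\xrightarrow{d}t_x,
\qquad s'_x\xrightarrow{a'}v_x\xrightarrow{d'}t'_x .
\]
For each edge $(x,y)$ it contains $u_x\xrightarrow{k}w_y$. The nonempty index sets are
\begin{align*}
L(s_x)&=\{1,2\},& L(g_x)&=\{1\},& L(s'_x)&=\{5\},\\
L(t_x)&=\{3,4\},& L(h_x)&=\{3\},& L(t'_x)&=\{6\}.
\end{align*}
Put $\kappa=m+2n+\rho+\frac12$, and let each index take $D=6(\kappa+\frac12)^2$ values. Paths in the lift are determined by their ends. Let $Z$ be the number of nonzero entries of $F'$, and put $K=Z+\kappa D^2$. The \emph{order} of a monomial dividing an entry is the number of indices at the ends of its edges.

\paragraph{Case 1: there is a cover $C$ with $|C|\le\rho$.}
First eliminate $g_x,h_x,v_x$ for $x\in C$. Then eliminate $u_x,w_x,g_x,h_x$, in this order, for $x\notin C$. Eliminate the remaining vertices in topological order. Apart from entries, the products of order two are $ab$, $cd$ and $abef$ for $x\in C$, then $abe$ and $fcd$ for $x\notin C$, and one of $abk$ and $kcd$ for each edge. There are at most $3n+m$ further products, all of order at most one. Thus
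\[
\ve(G)\le Z+(m+2n+\rho)D^2+(3n+m)D\le K .
\]

\paragraph{Case 2: every cover has more than $\rho$ vertices.}
Suppose that a program has at most $K$ instructions. Designate one instruction for each entry, and call the other $X\le\kappa D^2$ instructions \emph{auxiliary}. We disregard nonzero constant factors of monomials. An entry is \emph{regular} if its instruction multiplies two monomials, of which one contains its first edge and the other its last.

At most $2X$ entries are irregular. Indeed, all entries lie in the linear span of $1$, the labels, the auxiliary values, and the entries computed as products of two nonconstant factors. The entries are distinct monomials of degree at least two, so all but at most $X$ of them are such products. Their factors are proper divisors of entries, and hence labels or auxiliary monomials. A factor that contains both the first and the last edge is auxiliary and determines the entry. This accounts for at most $X$ further entries.

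Call a copy \emph{good} if all its entries of order at least three are regular and it contains no auxiliary monomial of order at least three. A random copy is good with probability at least $1-3X/D^3\ge1-3\kappa/D$. We count the auxiliary monomials of order two in a good copy.

In the factorization of an entry $abefcd$ or $abkcd$, the factor with $a$ cannot contain $c$, and the factor with $d$ cannot contain $b$, since its order would be three. So one factor contains $ab$, the other contains $cd$, and both are auxiliary of order two. For an edge $(x,y)$, one factor contains $k$, and the other equals $ab$ of $x$ or $cd$ of $y$. This gives $m$ monomials that contain an edge $k$. It also shows that the vertices $x$ for which $ab$ or $cd$ is auxiliary form a cover $C$.

Every $x$ contributes two further monomials, the factors of $abefcd$. Every $x\in C$ contributes a third. By symmetry, let $ab$ be auxiliary. It is a third monomial unless the factors are $ab$ and $efcd$. In that case consider the regular entry $a'fcd$. Its factor containing $c$ is auxiliary of order two and differs from both.

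So a good copy contains at least $m+2n+|C|\ge\kappa+\frac12$ auxiliary monomials of order two. Their expected number in a random copy is at most $X/D^2\le\kappa$. Hence $\kappa\ge(1-3\kappa/D)(\kappa+\frac12)$, which contradicts the choice of $D$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

Jacobian accumulation is intractable without any algebraic dependence among the partial derivatives. For dense chains, an optimal bracketing is an optimal use of the chain rule. With six sparse factors, each elimination technique is hard to approximate within a polynomial factor, and each can miss the true optimum by such a factor. Several questions remain.

\paragraph{Approximation Thresholds.} Tangent and adjoint modes approximate $\ve(G)$ within twice the number of sources and of sinks, respectively \cite{C26}. We do not claim that the exponent $1/6$ is optimal. We have not shown that $\ch(G)$ is hard to approximate within a polynomial factor.

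\paragraph{Further Operations.} Griewank and Walther \cite{GW08} also allow nodes of the line DAG to be split. Lemma~\ref{lem:cons} does not extend to this variant. Its NP-hardness follows from Theorem~\ref{thm:op}, but Theorems~\ref{thm:fe} and~\ref{thm:gaps}(c) concern the rule of \cite{N04}. Theorem~\ref{thm:op} does not cover divisions, nor programs with cancellation in which additions are free.

\paragraph{Restricted DAGs.} Our instances are large and have high degrees, so they are consistent with the good performance of heuristics measured in \cite{C26}. It would be useful to identify classes of sparse chains, such as those arising from stencils, on which bracketing or vertex elimination is provably close to $\ch(G)$.

\end{document}
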